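# Regression with Strongly Correlated Data: Attainable Covariances and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Jones, Finn and Hengartner proved that, for a fixed generic design, the covariance of the best linear unbiased estimator tends to zero as the errors become fully correlated. We replace this limit theorem by an exact result at every level of correlation. Under arbitrary lower bounds on the pairwise correlations, the attainable covariances fill out an explicit convex set, apart from one degenerate family of designs. For every design we obtain the exact worst-case total variance, and an estimator that achieves it without knowing the correlations. This gives the sharp rate and constant in the limit theorem, and a necessary and sufficient condition for uniform convergence when the sample size and the dimension grow. We also show that the converse stated with the limit theorem is false, and we determine all possible limits.*

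## 1 Introduction

Measurements that share a source of noise can be combined so that most of the noise cancels. Jones, Finn and Hengartner [1] met this effect in the reconstruction of plasma equilibria and analyzed it in the linear model

$$Y=X\beta+\eta,\qquad \mathbb E[\eta]=0,\qquad \mathbb E[\eta\eta^t]=\Sigma=SRS. \tag{1}$$

Here $X$ is an $n\times m$ matrix of rank $m<n$ with rows $X_i^t$, $S=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ holds the known standard deviations, and $R=(\varrho_{ij})$ is a positive definite correlation matrix. The best linear unbiased estimator (BLUE) has covariance $V=(X^t\Sigma^{-1}X)^{-1}$.

Theorem 1 of [1] fixes $X$ and $S$ and lets $\varrho_{ij}\to e_ie_j$, where $e_i=\pm1$. It states that $\operatorname{tr}V\to0$ if $(e_1\sigma_1,\dots,e_n\sigma_n)^t$ is outside the column space of $X$. A remark after the theorem asserts that the limiting variance is positive otherwise.

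Our main result describes the closure of the set of all $V$ compatible with given bounds $e_ie_j\varrho_{ij}\ge1-\kappa_{ij}$, which need not be close to one. Apart from one degenerate family of designs, the only restrictions on $V$ come from weighted differences of two measurements. For every design, the largest total variance is the reciprocal of the value of an E-optimal design problem on these differences. When all $\kappa_{ij}$ equal $\kappa$, this largest total variance $T_\kappa$ satisfies

$$\frac{2\kappa}{\Lambda+2\kappa L^2}\le T_\kappa\le\frac{2\kappa}{\Lambda}. \tag{2}$$

The constants $\Lambda$ and $L$ are defined in Section 3, and $\Lambda>0$ is exactly the hypothesis of [1].

Estimation under a given singular covariance is classical [2, 3]. Worst-case variances have been studied in several fields. Cocci and Plagborg-Møller [4] found the exact value for one linear combination of the parameters under unrestricted correlations. For $m=1$ the problem arises in the combination of measurements [5] and in portfolio choice, where interval constraints were solved explicitly for $n=2$ in [6] and for $n=3$ in [7]. Gao, Li and Song [8] compute minimax fusion rules by semidefinite programming. Cha, Sasaki and Tan [9] discuss how pairwise restrictions tighten bounds on standard errors. Wiens [10] treats classes of covariances with a largest member, which our classes lack because their diagonal is fixed. We know of no earlier description of the attainable covariances, or reduction to pairs of measurements, for general $n$ and $m$.

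Section 2 gives two small examples. Section 3 proves the main result and the sharp rates, and Section 4 applies them to the placement of measurements. Section 5 treats the exceptional designs, limits of higher rank and nonlinear models. Section 6 summarizes.

## 2 Two simple examples

Consider a common mean $\mu$. After division by the standard deviations, the data are $y_i=\tau_i\mu+\varepsilon_i$, where $\tau_i=1/\sigma_i$ and the errors have unit variance. Let $\tau_1$ be the largest and $\tau_2$ the smallest of the $\tau_i$. If these two measurements have correlation $\varrho\in(\tau_2/\tau_1,1)$, their best combination gives $y_2$ a negative weight and has variance [1]

$$v=\frac{1-\varrho^2}{\tau_1^2-2\varrho\tau_1\tau_2+\tau_2^2}.$$

If we know only that all correlations are at least $\varrho$, the other $n-2$ measurements may be useless. Define $\phi_i\in[0,\pi/2]$ by $\cos\phi_i=\tau_i\sqrt v$. Take $\varepsilon_i=g_1\cos\phi_i+g_2\sin\phi_i$, with $g_1,g_2$ independent standard normal variables. The correlations are $\cos(\phi_i-\phi_j)\ge\cos(\phi_2-\phi_1)=\varrho$, and

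$$y_i=\tau_i(\mu+\sqrt v\,g_1)+g_2\sin\phi_i .$$

Every linear unbiased estimator therefore has variance at least $v$. One part of this noise imitates a change in the parameter, and the rest is a single common factor. We shall show that such noise is extremal for every design.

For the second example, take three measurements with $\tau_i=1$ and the positive definite correlation matrix

$$R=(1-\nu)\big(\cos((i-j)\omega)\big)_{i,j=1}^3+\nu I,\qquad 0<\nu<1.$$

The unbiased estimator $(y_1-2y_2\cos\omega+y_3)/(2-2\cos\omega)$ annihilates the sinusoidal part of the noise. Its variance is

$$\nu\,\frac{2+4\cos^2\omega}{(2-2\cos\omega)^2}\sim\frac{6\nu}{\omega^4}\qquad(\omega\to0).$$

With $\nu=\omega^5$, all correlations tend to one and $V\to0$. Yet the vector of standard deviations is the column of $X$, so the converse stated in [1] fails. The argument by Fatou's lemma given there does not apply, because the weights of the estimator diverge. That sinusoidal noise permits exact estimation of a constant is known; see [11, Section 3.1].

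## 3 Regression at a given level of correlation

Fix signs $e_i$ and set $y_i=e_iY_i/\sigma_i$ and $x_i=e_iX_i/\sigma_i$. Let $A$ have rows $x_i^t$. Then (1) becomes $y=A\beta+\varepsilon$, where $\varepsilon$ has covariance $C=(c_{ij})=(e_ie_j\varrho_{ij})$, and

$$V(C)=(A^tC^{-1}A)^{-1}.$$

The hypothesis of [1] reads $\mathbf 1\notin\operatorname{col}A$, where $\mathbf 1=(1,\dots,1)^t$. We call the design *degenerate* if $n=m+1$ and $x_i=x_j$ for some $i\ne j$. We write $\preceq$ for the positive semidefinite order.

Given tolerances $\kappa_{ij}=\kappa_{ji}\in(0,2]$, define

$$\mathcal C=\{C\succ0:\ c_{ii}=1,\ \ c_{ij}\ge1-\kappa_{ij}\text{ for } i\neq j\},\qquad T=\sup_{C\in\mathcal C}\operatorname{tr}V(C).$$

The class contains $(1-\nu)\mathbf 1\mathbf 1^t+\nu I$ for small $\nu>0$. A tolerance of $2$ leaves a pair unrestricted.

This covers the setting of [1]. Suppose $R\succ0$ and $|\varrho_{ij}|\ge1-\kappa\ge1/2$ for all $i,j$. Then $\varrho_{1i}\varrho_{1j}\varrho_{ij}>0$, since otherwise a principal minor of order three would be at most $1-\frac14-\frac34=0$. Hence $e_i=\operatorname{sign}\varrho_{1i}$ gives $c_{ij}\ge1-\kappa$.

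We use two standard facts (cf. [3]):

$$C-AV(C)A^t\succeq0\ \text{ has rank } n-m, \tag{3}$$

$$AWA^t\preceq C\ \Longrightarrow\ W\preceq V(C). \tag{4}$$

The first holds because $C^{-1/2}AV(C)A^tC^{-1/2}$ is an orthogonal projection of rank $m$. For the second, multiply by $B=V(C)A^tC^{-1}$ on the left and by $B^t$ on the right.

A *difference* is a triple $k=(i,j,\theta)$ with $i\ne j$ and $0\le\theta\le1$. With $\bar\theta=1-\theta$, put

$$N_k^2=(\theta-\bar\theta)^2+2\kappa_{ij}\theta\bar\theta,\qquad z_k=\frac{\theta y_i-\bar\theta y_j}{N_k},\qquad f_k=\frac{\theta x_i-\bar\theta x_j}{N_k}.$$

For every $C\in\mathcal C$, the statistic $z_k$ has mean $f_k^t\beta$ and variance at most one. By (3), $V(C)$ therefore belongs to

$$\mathcal K=\{W\succeq0:\ f_k^tWf_k\le1\text{ for all }k\}.$$

The vectors $f_k$ form a compact symmetric set that contains every $x_i$, so $\mathcal K$ is compact and convex.

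To show that there are no further restrictions, we imitate the first example. For $W\succeq0$ let $h_i(W)=x_i^tWx_i$. If all $h_i(W)\le1$, define

$$q_i(W)=\sqrt{1-h_i(W)},\qquad \Gamma(W)=AWA^t+q(W)q(W)^t .$$

This is a correlation matrix, possibly singular. It is the Gram matrix of the points $W^{1/2}x_i$ after the usual lift from the unit ball to a hemisphere.

LEMMA 1. *A matrix $W\succeq0$ lies in $\mathcal K$ if and only if $h_i(W)\le1$ for all $i$ and $\Gamma_{ij}(W)\ge1-\kappa_{ij}$ for all $i\ne j$.*

**Proof.** The constraints with $\theta\in\{0,1\}$ say that $h_i\le1$. Given this, expansion yields

$$N_k^2(1-f_k^tWf_k)=(\theta q_i-\bar\theta q_j)^2+2\theta\bar\theta\,(\Gamma_{ij}-1+\kappa_{ij}).$$

The infimum of $(\theta q_i-\bar\theta q_j)^2/(\theta\bar\theta)$ over $0<\theta<1$ is zero, also when $q_i$ or $q_j$ vanishes. The claim follows. □

The BLUE is not continuous at singular matrices, so we must control how $\Gamma(W)$ is approached. Let $C_0$ be a possibly singular correlation matrix. We call $W$ a *limit at $C_0$* if there are positive definite correlation matrices $C_l\to C_0$ with $V(C_l)\to W$. Let

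$$\mathcal U=\{U\succ0:\ h_i(U)<1\text{ for all }i\}.$$

This set is open, convex and bounded. Its closure consists of the $W\succeq0$ with all $h_i(W)\le1$, and it contains every $V(C)$.

LEMMA 2. *(i) Let $n\ge m+2$. A matrix $W\succeq0$ is a limit at $C_0$ if and only if $C_0-AWA^t$ is positive semidefinite of rank at most $n-m$. If in addition $W\in\mathcal U$, one can arrange $V(C_l)=W$ for all $l$.*

*(ii) If the design is not degenerate, every $W\in\overline{\mathcal U}$ is a limit at $\Gamma(W)$.*

**Proof.** Suppose $U\succ0$ and $Q$ is an $n\times(n-m)$ matrix with $[A,Q]$ invertible. Then $C=AUA^t+QQ^t$ equals $[A,Q]\operatorname{diag}(U,I)[A,Q]^t$. Since $[A,Q]^{-1}A=\binom I0$, we get

$$C\succ0,\qquad V(C)=U. \tag{5}$$

(i) Necessity follows from (3). For sufficiency, write $C_0-AWA^t=QQ^t$, where $Q$ has $n-m$ columns. The rows of $Q$ are $q_i(W)u_i^t$ for some unit vectors $u_i$.

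For $U\in\overline{\mathcal U}$ and unit vectors $u'=(u_1',\dots,u_n')$, let $Q(U,u')$ have rows $q_i(U)u_i'^t$. Then $AUA^t+Q(U,u')Q(U,u')^t$ is a correlation matrix. It depends continuously on $(U,u')$ and equals $C_0$ at $(W,u)$. By (5), it suffices to show that, for each $U\in\mathcal U$,

$$D(u')=\det[A,Q(U,u')]$$

is nonzero on a dense subset of the product of unit spheres.

The formula defines $D$ for arbitrary vectors $u_i'$, and $D$ is affine in each of them. An affine function that vanishes on a sphere vanishes everywhere. So if $D$ vanished on the product of spheres, then, taking one variable at a time, it would vanish identically. This is impossible, because all $q_i(U)>0$ and $A$ can be completed to an invertible matrix. As $n-m\ge2$, the product of spheres is connected, and the zero set of the analytic function $D$ is nowhere dense in it.

(ii) By (i) we may assume $n=m+1$. Let $w$ span $\ker A^t$. By (5) with $Q=q(U)$, it suffices that $w^tq(U)\ne0$ on a dense subset of $\mathcal U$.

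Suppose not. Then this analytic function vanishes on $\mathcal U$, and by continuity on $\overline{\mathcal U}$. Choose $b$ so that $(b^tx_i)^2=(b^tx_j)^2$ only when $x_i=\pm x_j$. Put $U=sbb^t$ and expand in small $s\ge0$. All Taylor coefficients of $\sqrt{1-s}$ are nonzero, so

$$\sum_iw_i=0,\qquad\sum_iw_i(b^tx_i)^{2p}=0\quad(p\ge1).$$

By the Vandermonde determinant, the $w_i$ sum to zero over each class of vectors $x_i$ that agree up to sign. Since $w\ne0$, some class has two indices $i\ne j$. If $x_i=-x_j$, then $w$ is proportional to the sum of two coordinate vectors, which contradicts $\sum_i w_i=0$. Thus $x_i=x_j$ and the design is degenerate, contrary to assumption. □

For a finitely supported probability distribution $\xi$ on differences, let $M(\xi)=\sum_k\xi_kf_kf_k^t$. When $M(\xi)\succ0$, define

$$\tilde\beta_\xi=M(\xi)^{-1}\sum_k\xi_kf_kz_k .$$

This estimator is linear and unbiased, and it does not depend on $C$.

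THEOREM 1. *Let $A$ have rank $m<n$, and let the tolerances $\kappa_{ij}\in(0,2]$ be arbitrary.*

*(a) Unless the design is degenerate, the closure of $\{V(C):C\in\mathcal C\}$ equals $\mathcal K$. That is, it consists of the $W\succeq0$ such that, for all $i\neq j$,*

$$x_i^tWx_i\le1,\qquad x_i^tWx_j+\sqrt{(1-x_i^tWx_i)(1-x_j^tWx_j)}\ \ge\ 1-\kappa_{ij}.$$

*If $n\ge m+2$, every interior point of $\mathcal K$ equals $V(C)$ for some $C\in\mathcal C$.*

*(b) For every design,*

$$T=\max_{W\in\mathcal K}\operatorname{tr}W=\Big(\max_\xi\lambda_{\min}(M(\xi))\Big)^{-1}. \tag{6}$$

*Some maximizing $\xi$ uses at most $m(m+1)/2$ differences.*

*(c) For a maximizing $\xi$, we have $\mathbb E\|\tilde\beta_\xi-\beta\|^2\le T$ for all $\beta$ and all centered errors with covariance in $\mathcal C$. No estimator, linear or not, has a smaller worst-case mean squared error, even if the errors are Gaussian and the estimator may depend on $C$.*

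**Proof.** (a) We have seen that $V(C)\in\mathcal K$. Conversely, let $W\in\mathcal K$ and $0<s<1$. Since $q_i(sW)^2=sq_i(W)^2+1-s$, the Cauchy–Schwarz inequality and Lemma 1 give

$$\Gamma_{ij}(sW)\ge s\Gamma_{ij}(W)+1-s>1-\kappa_{ij}.$$

Thus every positive definite correlation matrix near $\Gamma(sW)$ lies in $\mathcal C$. By Lemma 2(ii), $sW$ is in the closure of the attainable set. Now let $s\to1$. An interior point of $\mathcal K$ lies in $\mathcal U$ and has the form $sW$ with $W\in\mathcal K$ and $s<1$, so Lemma 2(i) gives the last assertion.

(b) Take $W\in\mathcal K$, $C_1\in\mathcal C$ and $0<s<1$. By Lemma 1, $C=s\Gamma(W)+(1-s)C_1$ lies in $\mathcal C$. By (4),

$$V(C)\succeq sW. \tag{7}$$

This proves the first equality in (6), also for degenerate designs.

The second equality is the duality of E-optimal design [12]. The matrices $M(\xi)$ form a compact convex set $\mathcal M$. With $U$ ranging over positive semidefinite matrices of trace one, the minimax theorem gives

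$$\max_{M\in\mathcal M}\lambda_{\min}(M)=\max_{M\in\mathcal M}\min_U\operatorname{tr}(UM)=\min_U\max_kf_k^tUf_k .$$

For $s\geq0$, we have $sU\in\mathcal K$ exactly when $s\max_kf_k^tUf_k\le1$. So the right side is $1/T$.

A maximizer $M$ is not an interior point of $\mathcal M$, since a larger multiple would do better. It therefore lies in a supporting hyperplane, which has dimension $m(m+1)/2-1$. Carathéodory's theorem in that hyperplane bounds the support.

(c) Let $\zeta_k=z_k-f_k^t\beta$. The vector $(f_k^t(\tilde\beta_\xi-\beta))_k$ is an orthogonal projection of $(\zeta_k)_k$ in $L^2(\xi)$. Hence

$$(\tilde\beta_\xi-\beta)^tM(\xi)(\tilde\beta_\xi-\beta)\le\sum_k\xi_k\zeta_k^2 .$$

Since $\mathbb E[\zeta_k^2]\le1$, every $\xi$ with $M(\xi)\succ0$ satisfies

$$\mathbb E\|\tilde\beta_\xi-\beta\|^2\le1/\lambda_{\min}(M(\xi)). \tag{8}$$

For the lower bound, take Gaussian errors with covariance $C$ and the prior $\beta\sim N(0,sI)$. The Bayes risk is $\operatorname{tr}(A^tC^{-1}A+s^{-1}I)^{-1}$, which tends to $\operatorname{tr}V(C)$ as $s\to\infty$. Now take the supremum over $C$. □

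**Remark.** By (7), $\sup_{\mathcal C}\Phi(V(C))=\max_{\mathcal K}\Phi$ for every continuous criterion $\Phi$ that is increasing for $\preceq$. Examples are the determinant and the largest eigenvalue.

We now let all tolerances equal $\kappa$, as in [1], and write $T_\kappa$ for $T$. Define

$$L=\max_i\|x_i\|,\qquad\Lambda=\max_\omega\lambda_{\min}\Big(\sum_{i<j}\omega_{ij}(x_i-x_j)(x_i-x_j)^t\Big),$$

where $\omega$ ranges over probability distributions on pairs. A similar optimization over weighted pairs appears in [13]. For a probability vector $\pi$ on the measurements, let

$$P_\pi=\pi\pi^t+\kappa^{-1}(\operatorname{diag}\pi-\pi\pi^t),\qquad E_\kappa=\max_\pi\lambda_{\min}(A^tP_\pi A).$$

Thus $A^tP_\pi A=\bar x\bar x^t+\kappa^{-1}\operatorname{Cov}(x)$, where the mean and covariance of the points $x_i$ are taken under $\pi$.

THEOREM 2. *Let $A$ have rank $m<n$, and let $0<\kappa\le2$.*

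*(a) The bounds (2) hold, and $\Lambda>0$ if and only if $\mathbf 1\notin\operatorname{col}A$. Under the hypothesis of [1], therefore, $T_\kappa=2\kappa/\Lambda+O(\kappa^2)$.*

*(b) For $\kappa\le1$,*

$$\frac1{2E_\kappa}\le T_\kappa\le\frac2{E_\kappa},$$

*and neither constant can be improved. Consequently, along any sequence of models in which $n$, $m$, $X$, $S$ and $\kappa\leq1$ may all vary, $\operatorname{tr}V(C)\to0$ uniformly over $\mathcal C$ if and only if $E_\kappa\to\infty$.*

*(c) For every $a\in\mathbb R^m$,*

$$\sup_{C\in\mathcal C}a^tV(C)a=\min_{A^tw=a}\Big\{\Big(1-\frac\kappa2\Big)\Big(\sum_iw_i\Big)^2+\frac\kappa2\Big(\sum_i|w_i|\Big)^2\Big\}.$$

**Proof.** (a) The differences with $\theta=1/2$ have $f_k=(x_i-x_j)/\sqrt{2\kappa}$. So (6) gives $1/T_\kappa\ge\Lambda/(2\kappa)$. For general $\theta$,

$$\theta x_i-\bar\theta x_j=(\theta-\bar\theta)\,\frac{\sqrt\theta\,x_i+\sqrt{\bar\theta}\,x_j}{\sqrt\theta+\sqrt{\bar\theta}}+\sqrt{\theta\bar\theta}\,(x_i-x_j).$$

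The fraction is a point of the segment $[x_i,x_j]$. By Cauchy–Schwarz, for any $b$ and any tolerances,

$$(b^tf_k)^2\le\max\{(b^tx_i)^2,(b^tx_j)^2\}+\frac{(b^t(x_i-x_j))^2}{2\kappa_{ij}}. \tag{9}$$

Hence $f_kf_k^t\preceq L^2I+(x_i-x_j)(x_i-x_j)^t/(2\kappa)$. Averaging over $\xi$ gives $1/T_\kappa\le L^2+\Lambda/(2\kappa)$, which completes (2).

Considering uniform $\omega$, we see that $\Lambda=0$ exactly when $b^tx_i$ is constant in $i$ for some $b\ne0$. As $A$ has full rank, this means $\mathbf 1\in\operatorname{col}A$.

(b) Let $C\in\mathcal C$ and $g=\pi^tC\pi\in[1-\kappa,1]$. Since $P_\pi\succeq0$, (3) gives

$$\lambda_{\min}(A^tP_\pi A)\operatorname{tr}V(C)\le\operatorname{tr}(P_\pi AV(C)A^t)\le\operatorname{tr}(P_\pi C)=g+\frac{1-g}\kappa\le2. \tag{10}$$

For the lower bound, fix $k=(i,j,\theta)$. Put $u=\theta-\bar\theta$, $p=(x_i+x_j)/2$ and $d=(x_i-x_j)/2$. Then

$$N_kf_k=up+d,\qquad N_k^2=(1-\kappa/2)u^2+\kappa/2\ge(u^2+\kappa)/2 .$$

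Cauchy–Schwarz yields $f_kf_k^t\preceq2(pp^t+\kappa^{-1}dd^t)=2A^tP_{\pi_k}A$, where $\pi_k$ is uniform on $\{i,j\}$. For $\kappa\le1$, the map $\pi\mapsto P_\pi$ is concave for $\preceq$. Thus $M(\xi)\preceq2A^tP_\pi A$ with $\pi=\sum_k\xi_k\pi_k$, and $1/T_\kappa\le2E_\kappa$.

The lower bound is attained for $m=1$ and $A=(1,-1)^t$, where $T_\kappa=\kappa/2$ and $E_\kappa=1/\kappa$.

For the upper constant, let $P$ be the $m\times m$ matrix $P_\pi$ with $\pi$ uniform, and let $G=(1-\kappa)\mathbf 1\mathbf 1^t+\kappa I$ be of the same size. Form $A$ from $P^{-1/2}$ by repeating one row. Then $E_\kappa\ge1$, and $W=P^{1/2}GP^{1/2}$ lies in $\mathcal K$ by Lemma 1. Therefore

$$T_\kappa E_\kappa\ge\operatorname{tr}(PG)=1+(1-\kappa)(1-1/m),$$

which approaches $2$ as $\kappa\to0$ and $m\to\infty$.

(c) The expression in braces is the square of a norm $\|w\|_\kappa$. Write $w=\alpha\pi-\gamma\pi'$, where $\alpha$ and $\gamma$ are the masses of the positive and negative parts of $w$, and $\pi,\pi'$ are probability vectors. Then $w^ty$ is an average of the variables $\alpha y_i-\gamma y_j$. Each of these has variance at most $(\alpha-\gamma)^2+2\kappa\alpha\gamma=\|w\|_\kappa^2$. By convexity and (3), $a^tV(C)a\le w^tCw\le\|w\|_\kappa^2$ whenever $A^tw=a$.

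For the reverse inequality we use Elfving's argument [14]. Assume $a\neq0$, and choose $s>0$ so that $a/s$ is on the boundary of the convex hull of the $f_k$. A supporting hyperplane gives $b$ with $b^ta=s$ and $|b^tf_k|\le1$ for all $k$. Then $bb^t\in\mathcal K$, so the supremum is at least $s^2$ by (7). On the other hand, each $f_k$ equals $A^tw_k$ for a vector with $\|w_k\|_\kappa=1$. Hence $a=A^tw$ for some $w$ with $\|w\|_\kappa\le s$. □

**Remark.** The case $\kappa=2$ of (c) is the formula of [4]. Note also that (10) uses only the average correlation $\pi^tC\pi\ge1-\kappa$. The upper bound in (b) thus survives if individual pairs are weakly correlated, provided this average condition holds for an optimal $\pi$.

## 4 Implications for the number and placement of measurements

In [1] it is shown, for exponential correlation and a smooth signal-to-noise ratio, that denser sampling leaves a positive variance. For one fixed kernel, such questions are decided by its reproducing kernel Hilbert space [15]. Theorem 1 decides them when only lower bounds on the correlations are known.

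Consider an infinite sequence $x_1,x_2,\ldots$ spanning $\mathbb R^m$, with tolerances $\kappa_{ij}$. For $n$ large enough, let $\mathcal K_n$ and $T(n)$ refer to the first $n$ measurements.

THEOREM 3. *(a) We have $T(n)\to0$ if and only if there is no $b\ne0$ with*

$$\sup_i|b^tx_i|<\infty\quad\text{and}\quad\sup_{i\ne j}\frac{|b^t(x_i-x_j)|}{\sqrt{\kappa_{ij}}}<\infty. \tag{11}$$

*(b) Let $d>1$ and $\gamma_d=(\sqrt d+1)^2/(\sqrt d-1)^2$. For every such $n$, some linear unbiased estimator uses at most $2\lceil d(m+1)\rceil$ of the $n$ measurements and has total variance at most $\gamma_dT(n)$ throughout $\mathcal C$.*

**Proof.** (a) The compact sets $\mathcal K_n$ decrease, so $T(n)$ decreases to the maximum of the trace on their intersection. If the intersection contains $W\ne0$, it contains some nonzero $bb^t\preceq W$. The limit is therefore positive exactly when $\sup_k|b^tf_k|<\infty$ for some $b\ne0$. This condition implies (11), by taking $\theta=1$ and $\theta=1/2$. Conversely, it follows from (11) by (9).

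(b) We use the theorem of Batson, Spielman and Srivastava [16]. For finitely many $v_k\in\mathbb R^r$, it provides weights $s_k\ge0$, at most $\lceil dr\rceil$ of them nonzero, such that

$$\sum_kv_kv_k^t\preceq\sum_ks_kv_kv_k^t\preceq\gamma_d\sum_kv_kv_k^t .$$

Apply it to $v_k=\sqrt{\xi_k}\,(f_k^t,1)^t$, with $\xi$ optimal in (6). The upper left block gives $\sum_ks_k\xi_kf_kf_k^t\succeq M(\xi)$. The last diagonal entry gives $\sum_ks_k\xi_k\le\gamma_d$. Normalize the weights $s_k\xi_k$ and apply (8). □

For example, let the locations $s_i$ be distinct and dense in $[0,1]$, and suppose the correlations are at least $\exp(-|s_i-s_j|/\delta)$. Take $m=1$ and $x_i=\tau(s_i)$ with $\tau$ positive and continuous. Then $T(n)\to0$ exactly when $\tau$ fails to be Hölder continuous of order $1/2$.

The worst case can also be evaluated exactly in growing dimension. Place $n$ probes of unit variance at the angles $\phi_i=2\pi i/n$ on a circle. Fit $r$ harmonics, so that $x_i=(\cos l\phi_i,\sin l\phi_i)_{l=1}^r$. If $n\ge2r+2$ is a multiple of $r+1$ and $\kappa\le1$, then

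$$T_\kappa=\frac{2r}{r+1}\,\kappa. \tag{12}$$

Thus all $2r$ coefficients together have variance below $2\kappa$, however large $r$ is.

To prove the upper bound in (12), average $(x_i-x_j)(x_i-x_j)^t$ over the pairs with a given angular separation $\psi$. The result is diagonal, with entries $1-\cos l\psi$. Averaging again over $\psi=2\pi p/(r+1)$, $p=1,\dots,r$, gives $(1+1/r)I$. So $\Lambda\ge1+1/r$, and (2) applies.

For the lower bound, let $W$ be diagonal, with both entries for harmonic $l$ equal to $\frac{2\kappa}{r+1}(1-\frac l{r+1})$. Then $h_i(W)=\kappa r/(r+1)<1$ and

$$\Gamma_{ij}(W)=1-\kappa+\frac\kappa{r+1}\Big[1+2\sum_{l=1}^r\Big(1-\frac l{r+1}\Big)\cos l(\phi_i-\phi_j)\Big].$$

The bracket is the Fejér kernel, which is nonnegative. Hence $W\in\mathcal K$, and its trace is the right side of (12).

## 5 Extensions

### 5.1 The exceptional designs

We now settle the case excluded from the theorem of [1]. Write $\kappa(C)=\max_{i,j}(1-c_{ij})$.

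THEOREM 4. *Suppose $Ab=\mathbf 1$.*

*(a) If the design is not degenerate, the limits at $\mathbf 1\mathbf 1^t$ are exactly the matrices $s\,bb^t$ with $0\le s\le1$. If it is degenerate, the only limit is $bb^t$.*

*(b) Every positive definite correlation matrix satisfies*

$$V(C)\succeq\frac{bb^t}{1+n\kappa(C)^2/\lambda_{\min}(C)}.$$

*(c) Suppose the design is not degenerate, and let $0<\nu(\kappa)=o(\kappa^2)$. For small $\kappa$ there are correlation matrices $C_\kappa$ with $\kappa(C_\kappa)\le\kappa$ and $\lambda_{\min}(C_\kappa)\ge\nu(\kappa)$ such that $V(C_\kappa)\to0$.*

Thus the converse stated in [1] holds for all approaches to full correlation only when the design is degenerate, as it is in the two-point example there. For other designs it is restored by assuming that $\lambda_{\min}(C)$ is at least a constant times $\kappa(C)^2$, and this order is sharp.

**Proof.** (a) By (3), a limit $W$ satisfies $0\preceq AWA^t\preceq Abb^tA^t$. Hence $W=sbb^t$ with $0\le s\le1$. Since $\Gamma(sbb^t)=\mathbf 1\mathbf 1^t$, Lemma 2(ii) shows that every such $s$ occurs for a nondegenerate design.

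Now let $n=m+1$ and $x_i=x_j$, and put $h=h_i(V(C))$. By (3), $C-AV(C)A^t=gg^t$ with $g_i^2=g_j^2=1-h$. As $c_{ij}=h+g_ig_j<1$, we must have $g_ig_j=h-1$. So $h=(1+c_{ij})/2\to1$, which forces $s=1$.

(b) Cauchy–Schwarz gives $V(C)\succeq bb^t/(b^tV(C)^{-1}b)$, and the denominator equals $\mathbf 1^tC^{-1}\mathbf 1$. Let $d$ be $\mathbf 1$ minus the first column of $C$. Then $d_1=0$ and $\|d\|^2\le n\kappa(C)^2$, so

$$\mathbf 1^tC^{-1}\mathbf 1=1+d^tC^{-1}d\le1+n\kappa(C)^2/\lambda_{\min}(C).$$

(c) The space $\ker A^t$ is orthogonal to $\mathbf 1$. It contains a vector $w$ with at least three nonzero entries. Otherwise the whole space would be supported on two coordinates and spanned by a difference of coordinate vectors, making the design degenerate.

Two nonzero entries of $w$, say $w_1$ and $w_2$, have the same sign. Let $u$ be a nonzero multiple of $(w_2,-w_1,0,\dots,0)^t$ with all $|u_i|\le1/2$. Then $w^tu=0$ and $\sum_iw_iu_i^2\ne0$. With $\nu=\nu(\kappa)$, put

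$$a_i=\sqrt{1-\kappa u_i^2},\qquad C_\kappa=(1-\nu)(aa^t+\kappa uu^t)+\nu I .$$

This is a correlation matrix with $\lambda_{\min}\ge\nu$. Its entries are at least $(1-\nu)(1-\kappa/2)$, which exceeds $1-\kappa$ for small $\kappa$. Moreover,

$$w^ta=-\frac\kappa2\sum_iw_iu_i^2+O(\kappa^2).$$

Fix a left inverse $B$ of $A$ and set $B_\kappa=B-Baw^t/(w^ta)$. Then $B_\kappa A=I$, $B_\kappa a=0$, $B_\kappa u=Bu$ and $\|B_\kappa\|=O(1/\kappa)$. By the optimality of the BLUE,

$$V(C_\kappa)\preceq B_\kappa C_\kappa B_\kappa^t=O(\kappa+\nu/\kappa^2)\to0.\qquad\square$$

### 5.2 Limits of arbitrary rank

Section 5.2 of [1] argues heuristically that the variance vanishes when the limiting rank is at most $n-m$. For $n\ge m+2$, Lemma 2(i) lists all limits at any correlation matrix $C_0$. Taking $W=0$ shows that

$$V(C)\to0\text{ along some approach to }C_0\iff\operatorname{rank}C_0\le n-m .$$

Convergence along every approach is instead equivalent to $\operatorname{col}C_0\cap\operatorname{col}A=\{0\}$, the familiar condition for zero variance in the singular model [2, 3]. Indeed, every limit $W$ satisfies $0\preceq AWA^t\preceq C_0$, so a trivial intersection forces $W=0$. If instead $0\ne Ab\in\operatorname{col}C_0$, then $C_0\succeq sAbb^tA^t$ for some $s>0$. By (4), $V((1-\nu)C_0+\nu I)\succeq(1-\nu)sbb^t$.

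### 5.3 Nonlinear regression

The upper bound in (2) extends to nonlinear models with the same constant. Let $y=F(\beta)+\varepsilon$, with $\beta$ in any subset of $\mathbb R^m$ and errors of unit variance whose correlations are at least $1-\kappa$. For a probability distribution $\omega$ on pairs, put $\Delta y=(\sqrt{\omega_{ij}}(y_i-y_j))_{i<j}$. Assume that, for some $\Lambda_F>0$ and all $\beta,\beta'$,

$$\|\Delta F(\beta)-\Delta F(\beta')\|^2\ge\Lambda_F\|\beta-\beta'\|^2 .$$

Kirszbraun's theorem [17] extends any Lipschitz map from a subset of one Euclidean space into another to the whole space, with the same constant. Extend $\Delta F(\beta)\mapsto\beta$ in this way to a map $\Psi$. Then

$$\mathbb E\|\Psi(\Delta y)-\beta\|^2\le\frac{\mathbb E\|\Delta\varepsilon\|^2}{\Lambda_F}\le\frac{2\kappa}{\Lambda_F}.$$

By Theorems 1(c) and 2(a), the constant $2$ is already optimal for linear $F$.

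## 6 Summary and discussion

Lower bounds on the correlations constrain the covariance of the BLUE only through differences of two measurements, apart from the degenerate designs. Theorem 1 turns this into an exact description of the attainable covariances and, for every design, an exact minimax risk. Theorem 2 sharpens the limit theorem of [1] to $T_\kappa=2\kappa/\Lambda+O(\kappa^2)$. It also replaces the assumption of a fixed generic design by the condition $E_\kappa\to\infty$, which is necessary and sufficient for uniform convergence. In the exceptional case, Theorem 4 shows that the limit depends on how full correlation is approached.

The reduction to pairs relies on the constraints being one-sided, since the extremal noise makes the residual errors perfectly correlated. If upper bounds on the correlations are also imposed, our variance bounds remain valid but need not be attained.

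## References

[1] C. S. Jones, J. M. Finn and N. Hengartner, Regression with strongly correlated data, arXiv:math/0702843.

[2] C. R. Rao, Unified theory of linear estimation, *Sankhyā A* 33 (1971), 371–394.

[3] W. N. Anderson, Jr., Shorted operators, *SIAM J. Appl. Math.* 20 (1971), 520–525.

[4] M. D. Cocci and M. Plagborg-Møller, Standard errors for calibrated parameters, arXiv:2109.08109.

[5] A. Valassi and R. Chierici, Information and treatment of unknown correlations in the combination of measurements using the BLUE method, arXiv:1307.4003.

[6] A. Ismail and H. Pham, Robust Markowitz mean-variance portfolio selection under ambiguous covariance matrix, arXiv:1610.06805.

[7] H. Pham, X. Wei and C. Zhou, Portfolio diversification and model uncertainty: a robust dynamic mean-variance approach, arXiv:1809.01464.

[8] Y. Gao, X. R. Li and E. Song, Robust linear estimation fusion with allowable unknown cross-covariance, *IEEE Trans. Syst. Man Cybern. Syst.* 46 (2016), 1314–1325.

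[9] J. Cha, Y. Sasaki and N. M. P. Tan, Bounds for standard errors in combined data, arXiv:2606.24867.

[10] D. P. Wiens, To ignore dependencies is perhaps not a sin, arXiv:2402.04530.

[11] H. Dette and A. Zhigljavsky, Reproducing kernel Hilbert spaces, polynomials and the classical moment problem, arXiv:2101.11968.

[12] F. Pukelsheim, *Optimal Design of Experiments*, Wiley, 1993.

[13] J. Sun, S. Boyd, L. Xiao and P. Diaconis, The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem, *SIAM Review* 48 (2006), 681–699.

[14] G. Elfving, Optimum allocation in linear regression theory, *Ann. Math. Statist.* 23 (1952), 255–262.

[15] E. Parzen, An approach to time series analysis, *Ann. Math. Statist.* 32 (1961), 951–989.

[16] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* 41 (2012), 1704–1721.

[17] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.* 22 (1934), 77–108.
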